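# Stochastic Path Problems without Knowing the Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic path (SP) problem, an agent collects rewards of either sign until it reaches a terminal state. The regret bound of Dann, Wei and Zimmert for this problem needs an upper bound on the optimal value function as an input. We remove this requirement. Our algorithm has regret $\tilde O(R_{\max}\sqrt{SAK})$ for every number of episodes $K$, where $R_{\max}$ is the unknown scale of the returns. This answers their open question at the minimax rate. A finer bound isolates the price of not knowing the scale, and a lower bound shows that this price is unavoidable. For stochastic longest paths, the algorithm attains both known lower bounds for adaptation. If a valid scale is supplied, it also improves both additive terms of the original bound.

## 1 Introduction

Consider a subscription service that decides each day how much to spend on a customer. Every relationship is an episode of random length, in which promotions cost money and renewals bring it in. The operator knows what each single action costs. It does not know how much the best customers are worth over their lifetime, and this number determines how much exploration pays off.

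Dann, Wei and Zimmert (2023), DWZ below, formalized such tasks as *stochastic path* (SP) problems. With $S$ states, $A$ actions and $K$ episodes, their main theorem gives regret

$$\tilde O\big(R\sqrt{SAK}+R_{\max}SA+BS^2A\big),\tag{1}$$

provided that the algorithm is given a number $B\ge B_\star$. Here $B_\star$ is the largest magnitude of the optimal value function, and $R\le R_{\max}$ are root second moments of the total reward of an episode.

DWZ can dispense with $B$ when all rewards have the same sign. For non-positive rewards (*stochastic shortest path*, SSP) this is free. For non-negative rewards (*stochastic longest path*, SLP) it has a price, which they determine up to powers of $S$. For mixed signs, their Section 6 asks whether regret $\tilde O(R_{\max}\sqrt{\mathrm{poly}(S,A)K})$ is possible with no additive term superlinear in $R_{\max}$.

Our contributions are as follows.

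1. We answer this question with a bound of $\tilde O(R_{\max}\sqrt{SAK})$ for all $K$. The algorithm knows neither the scale nor $K$.
2. We identify the price of adaptation. Let $B_+$ be the largest *positive* optimal value and $V_\star$ the magnitude of the optimal value at the initial state. The price is
$$\Pi_K\triangleq\min\Big\{B_+\sqrt{SAK},\ \frac{B_+^2}{V_\star}SA\Big\}.$$
No anytime algorithm with the guarantee in item 1 can avoid it.
3. For SLP, we close the gaps of $\sqrt S$ and $S^2$ left by DWZ.
4. The algorithm accepts an optional guess of the scale. A valid guess $B$ gives $\tilde O(R\sqrt{SAK}+R_{\max}+BSA)$, so our theorem implies (1) up to logarithmic factors.

**Table 1.** Regret bounds up to logarithmic factors. Section 2 defines the symbols.

| Setting | Scale | Regret | Source |
|---|---|---|---|
| SP | known | $R\sqrt{SAK}+R_{\max}SA+B_\star S^2A$ | DWZ |
| SP | known | $R\sqrt{SAK}+R_{\max}+B_\star SA$ | Theorem 1 |
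| SP | unknown | $R\sqrt{SAK}+R_{\max}+B_\star SA+\Pi_K$ | Theorem 1 |
| SP | unknown | $R_{\max}\sqrt{SAK}$ | Corollary 2 |
| SP | unknown | $\Pi_K$ **(lower bound)** | Theorem 3 |
| SLP | unknown | $B_\star S\sqrt{AK}$ *or* $\sqrt{V_\star B_\star SAK}+\frac{B_\star^2}{V_\star}S^3A$ | DWZ |
| SLP | unknown | $B_\star\sqrt{SAK}$ *and* $\sqrt{V_\star B_\star SAK}+\frac{B_\star^2}{V_\star}SA$ | Corollary 4 |

**Related work.** To our knowledge, (1) is the best published bound for general SP. Tarbouriech et al. (2021) and Chen et al. (2021) adapt to the scale in SSP. For average-reward MDPs with bias span $H$, Zamir et al. (2026) obtain an additive term $HS^2A$ when $H$ is known and $H^2S^3A$ when it is not, against a lower bound of $H^2SA$. Zhou et al. (2026) prove a bound $\tilde O(\sqrt{SAK}+S^8A^3)$ free of horizon logarithms, for non-negative rewards with a known bound on their sum. Hadiji and Stoltz (2023) use extra exploration to adapt to an unknown range in bandits.

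We borrow several tools. The monotone bonus is from Zhang et al. (2021). Disjoint sample batches and a union bound over update orders are from Zhang et al. (2024), who remove the burn-in for time-inhomogeneous finite-horizon MDPs. The leave-one-out argument with one scalar parameter is from Agarwal et al. (2020). From DWZ we take the idea of setting $B$ to a large multiple of the initial value, the clipped comparator in Lemma 6, and the shape of the hard instance.

## 2 Preliminaries

An SP problem has a finite state space $\mathcal S$, a finite action set $\mathcal A$, an initial state $s_{\rm init}$ and a terminal state $g\notin\mathcal S$. Each pair $z=(s,a)$ has a known reward $r(z)\in[-1,1]$ and an unknown next-state distribution $P_z$ on $\mathcal S\cup\{g\}$. The *return* $G$ is the sum of rewards until $g$ is reached. We keep the standing assumption of DWZ.

**Assumption 1.** From every state, every history-dependent policy reaches $g$ with probability one.

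There is then a stationary deterministic optimal policy $\pi^\star$, with value function $V^\star$. Define

$$V_\star=|V^\star(s_{\rm init})|,\qquad B_\star=\max_s|V^\star(s)|,\qquad B_+=\max_sV^\star(s),$$

$$R=\sup_\pi\sqrt{\mathbb E^\pi[G^2\mid s_1=s_{\rm init}]},\qquad R_{\max}=\max_s\sup_\pi\sqrt{\mathbb E^\pi[G^2\mid s_1=s]}.$$

Each of these five numbers is replaced by $1$ if it is smaller than $1$. Thus $V_\star\le R\le R_{\max}$ and $B_+\le B_\star\le R_{\max}$. The suprema range over history-dependent policies. Randomization does not increase them, since one can condition on the random seed. Let $T_{\max}$ be the largest expected episode length over policies and starting states. All these quantities are finite under Assumption 1.

### 2.1 Learning protocol

Every episode starts at $s_{\rm init}$, and steps are numbered consecutively across episodes. At step $t$ the learner plays $z_t=(s_t,a_t)$ and observes $s_t'\sim P_{z_t}$. Let $G_k$ be the return of episode $k$, and $\mu_k$ its expectation given the history before that episode. Then $|\mu_k|\le R$. The regret and pseudo-regret are

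$$\mathrm{Reg}_K=\sum_{k=1}^K\big(V^\star(s_{\rm init})-G_k\big),\qquad \overline{\mathrm{Reg}}_K=\sum_{k=1}^K\big(V^\star(s_{\rm init})-\mu_k\big).$$

### 2.2 Notation

Value vectors vanish at $g$. We write $PV$ and $\mathbb V(P,V)$ for the mean and variance of $V$ under $P$. The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides logarithmic factors.

## 3 An Algorithm for General SP with Unknown Scale

In SLP, the scale can be estimated from the reward that an optimistic learner collects. This fails with mixed signs. If a large gain requires a large investment, a learner with too small a scale may stop investing, and its average reward then reveals neither quantity. Our algorithm therefore spends some episodes *minimizing* the reward.

The algorithm is a sequence of *runs*. A run has a fixed scale $B\ge1$ and confidence parameter $\delta$, and starts with no data. For each pair $z$ it keeps an *active batch* of observed next states. If this is the $j$-th nonempty batch of $z$, with size $n_z$ and empirical distribution $\hat P_z$, set

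$$\iota_z=\ln\frac{6SAj^2}{\delta},\qquad b_z(V,H)=\max\Bigg\{3\sqrt{\frac{\mathbb V(\hat P_z,V)\iota_z}{n_z}},\ \frac{18H\iota_z}{n_z}\Bigg\}.$$

For a sign $\epsilon\in\{+,-\}$ and $Q\in[-B,B]^{\mathcal S\times\mathcal A}$, let $V(s)=\max_aQ(s,a)$. Define $(\mathcal T^\epsilon Q)(z)$ by rounding

$$\epsilon r(z)+\hat P_zV+b_z(V,B)$$

up to a multiple of $B/n_z$ and clipping the result to $[-B,B]$. If the active batch is empty, set $(\mathcal T^\epsilon Q)(z)=B$.

Let $Q^\epsilon$ be the greatest fixed point of $\mathcal T^\epsilon$, and $V^\epsilon(s)=\max_aQ^\epsilon(s,a)$. After $t$ steps, it can be computed with $O(t)$ applications of $\mathcal T^\epsilon$ (Lemma 5). Both signs use the same batches.

> **Algorithm 1: A run with scale $B$**
>
> Initially, every pair has an empty active batch and an empty buffer, $Q^\pm\equiv B$, and the *alarm* is off. At each step of an episode played with sign $\epsilon$:
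>
> 1. Play $a_t\in\arg\max_aQ^\epsilon(s_t,a)$ and add $s'_t$ to the buffer of $z_t$.
> 2. With probability $1/(16n_{z_t})$, or $1$ if $n_{z_t}=0$, *refresh* $z_t$: discard its active batch, make its buffer the new active batch, and start an empty buffer.
> 3. After a refresh, recompute $Q^\pm$. If some entry of $V^+$ or $V^-$ is below $-B/2$, turn the alarm on for the rest of the run.

> **Algorithm 2: SP with unknown scale**
>
> **Input:** $\delta\in(0,1)$, a guess $B_0\ge1$ (by default $1$), and a sufficiently large universal constant $c$.
>
> Set $B\leftarrow B_0$. The $m$-th run uses the current $B$ and confidence $\delta_m=\delta/(2m^2)$. To *restart* means to double $B$ and begin a new run.
>
> For each epoch $\zeta=2,4,8,\dots$:
>
> 1. Set $B\leftarrow\max\{B,\zeta\}$.
> 2. **Test stage.** Begin a new run. Repeatedly apply the first rule that fits.
>    - If the alarm is on, or the run has played $N\ge1$ episodes in $M$ steps with $N>c\,\zeta SA\ln^2(eSAM/\delta_m)$, restart.
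>    - If $\max_\epsilon V^\epsilon(s_{\rm init})\le B/\zeta$, end the stage.
>    - Otherwise, play one episode with a sign that maximizes $V^\epsilon(s_{\rm init})$.
> 3. **Main stage.** Begin a new run. Play $\zeta^2SA$ episodes in total with sign $+$. Before each one, restart if the alarm is on or $V^+(s_{\rm init})<-B/\zeta$.

**Theorem 1.** *Under Assumption 1, for any $B_0\ge1$, Algorithm 2 satisfies the following with probability at least $1-O(\delta)$. For all $K\ge1$,*

$$\mathrm{Reg}_K=O\Big(\big(R\sqrt{SAK}+R_{\max}+(B_0+B_\star)SA\big)\Lambda^3+\mathbb I\{B_0<B_+\}\,\Pi_K\Big),$$

*where $\Lambda=\ln(eSATR_{\max}/\delta)$ and $T$ is the number of steps in the first $K$ episodes. For $K<SA$, the term $(B_0+B_\star)SA$ can be dropped. The same bound holds for $\overline{\mathrm{Reg}}_K$ without the additive $R_{\max}$.*

The proof is in Appendix A. As in (1), the episode length enters only through $\ln T$. By Markov's inequality, $T\le K^3T_{\max}/\delta$ for all $K$ with probability $1-2\delta$. The price $\Pi_K$ disappears as soon as the guess bounds $V^\star$ from above, even if $B_0<B_\star$.

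Since $SA\le\sqrt{SAK}$ for $K\ge SA$, the answer to the question of DWZ follows.

**Corollary 2.** *With $B_0=1$ and probability at least $1-O(\delta)$, $\mathrm{Reg}_K=O(R_{\max}\sqrt{SAK}\,\Lambda^3)$ for all $K\ge1$.*

For $K\ge\Omega(SA)$, the lower bounds in Section 3.1 of DWZ show that this rate is optimal up to logarithms.

**Proof sketch for Theorem 1.** There are three ingredients.

*A certificate for small scales.* Suppose the test stage ends with $B<B_+$, so that $V^+$ need not be optimistic. Consider

$$F=V^++\kappa(V^++V^-),\qquad\kappa\approx B_+/B.$$

In $V^++V^-$ the rewards cancel and the bonuses add. Hence $F$ obeys an optimistic Bellman inequality for the reward $r$, with a bonus of the correct scale $B_+$. This gives $V^\star(s_{\rm init})\le F(s_{\rm init})=O(B_+/\zeta)$ (Lemma 7). So either the accepted scale is valid, or there is little to gain in this epoch. The algorithm never needs to know $\kappa$.

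*Estimation error linear in $SA$.* The test can afford only $\tilde O(\zeta SA)$ episodes, which rules out an $S^2A$ error term. Because refreshes are random, the errors at refresh times represent the errors at all times. A batch discarded at a refresh is never used again, so for a fixed order of refreshes these errors can be controlled backwards in time. There are only $\exp(\tilde O(SA))$ relevant orders (Lemma 8).

*Estimated values are nearly collected.* A convex potential shows that $N$ episodes without an alarm earn their estimated values up to $\tilde O(NR^2/h+hSA)$, for any $h\ge\max\{B,B_\star\}$ (Lemma 9). This holds for both signs and needs no optimism. It implies that $B$ stops doubling at $O(B_\star+\zeta R)$, and it controls the main stage. Finally, $\zeta=O(\sqrt{K/(SA)})$. ∎

### 3.1 Lower bound

The term $\Pi_K$ is necessary for every algorithm with the worst-case rate of Corollary 2.

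**Theorem 3.** *Let $S\ge8$, $A\ge2$, $\gamma\ge1$ and $b\ge v\ge1$, and let*

$$1600\gamma^2SA\le K\le SA\Big(\frac{b}{160\gamma v}\Big)^2.$$

*Suppose an algorithm has $\mathbb E[\mathrm{Reg}_K]\le\gamma R_{\max}\sqrt{SAK}$ on all instances with $S$ states, $A$ actions and $T_{\max}\le S+b$. Then there is an instance with $V_\star=v$, $B_+=B_\star=b$, $R_{\max}=O(b)$ and $R\le b(SA/K)^{1/4}$ on which*

$$\mathbb E[\mathrm{Reg}_K]\ge\frac{B_+\sqrt{SAK}}{640\gamma}.$$

The proof is in Appendix B. The restriction on $T_{\max}$ lets $\gamma$ absorb logarithmic factors. On the hard instance, the other terms of Theorem 1 with $B_0=1$ are smaller than $B_+\sqrt{SAK}$ by a factor $(K/(SA))^{1/4}$, up to logarithms.

Expected regret is nondecreasing in $K$. For an anytime algorithm, applying Theorem 3 at the largest admissible $K$ therefore gives $\Omega(B_+^2SA/(\gamma^2V_\star))$ at all later times. This is the second branch of $\Pi_K$.

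## 4 Stochastic Longest Path (SLP)

When $r\ge0$, the general bound can be written in terms of $V_\star$ and $B_\star$ alone.

**Corollary 4.** *If $r\ge0$, then with probability at least $1-O(\delta)$, Algorithm 2 with $B_0=1$ satisfies, for all $K$,*

$$\mathrm{Reg}_K=\tilde O\Big(\sqrt{V_\star B_\star SAK}+\min\Big\{B_\star\sqrt{SAK},\ \frac{B_\star^2}{V_\star}SA\Big\}\Big).$$

*Proof.* Let $r_1,r_2,\dots$ be the rewards of an episode. Then $G^2\le2\sum_ir_i\sum_{j\ge i}r_j$. Given the history up to the $i$-th action, the inner sum has mean at most $B_\star$. Hence $\mathbb E[G^2]\le2B_\star\mathbb E[G]$, which gives $R\le\sqrt{2V_\star B_\star}$ and $R_{\max}\le\sqrt2B_\star$. Now apply Theorem 1 with $B_+=B_\star$. For $K\ge SA$, the minimum dominates $B_\star SA$. ∎

DWZ (Section 4.2) prove lower bounds of $B_\star\sqrt{SAK}$ and $\sqrt{V_\star B_\star SAK}+B_\star^2SA/V_\star$ for the two corresponding forms of adaptive guarantee. Corollary 4 attains both with one algorithm. Unlike their procedure, it needs no upper bound on $V_\star$ to avoid an extra term superlinear in $V_\star$.

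## 5 Conclusions and Open Problems

General SP problems can be learned at the minimax rate without knowledge of the scale. The price of adaptation is $\Pi_K$, up to logarithms.

We have not optimized the logarithmic factors, and our leading term carries more of them than (1). It is open whether the dependence on $\ln T$ can be removed. Also, as in (1), $R$ is a supremum over all policies, so Theorem 1 does not imply the sharper rate $\sqrt{V_\star B_\star SAK}$ known for SSP.

## Appendix A. Upper Bound for General Stochastic Path

Sections A.1–A.3 treat a single run with fixed $B$ and $\delta$. We let it continue forever, with the sign of each episode chosen from the past. Steps and episodes are counted from its start, and $L_T=\ln(eSAT/\delta)$. We write $\mathbb E_t$ for expectation given the history up to and including the choice of $z_t$.

We realize the run as follows. Each pair $z$ has a stream of i.i.d. draws from $P_z$ and a stream of uniform random variables for its refresh decisions. All streams are independent, and the $i$-th visit to $z$ uses the $i$-th entries.

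The size $n_{z,j}$ of the $j$-th batch of $z$ is then a function of the uniforms of $z$ alone. This defines every batch, whether or not the run reaches it. We call the initial empty batch number $0$. The construction has the following property.

**(I)** *Given all the uniforms, the batches are independent, and batch $j\ge1$ of $z$ consists of $n_{z,j}$ i.i.d. draws from $P_z$.*

### A.1 Optimism and the scale test

**Lemma 5.** *The greatest fixed point $Q^\epsilon$ exists and has the following properties.*

*(a) If $V^\epsilon(s)<B$, then every $z=(s,a)$ has a nonempty active batch and $V^\epsilon(s)\ge\epsilon r(z)+\hat P_zV^\epsilon+b_z(V^\epsilon,B)$.*

*(b) If $n_z\ge1$ and $Q^\epsilon(z)>-B$, then $Q^\epsilon(z)\le\epsilon r(z)+\hat P_zV^\epsilon+b_z(V^\epsilon,B)+B/n_z$.*

*(c) If $n_z\ge1$, then $V^\epsilon$ belongs to a set of at most $2n_z+1$ vectors. This set is determined by $n_z$ and by the active batches, with their indices, of the pairs other than $z$.*

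*Proof.* We first check that $V\mapsto\hat P_zV+b_z(V,B)$ is nondecreasing on $[-B,B]^{\mathcal S}$. This is clear for the second branch of the bonus. Where the first branch attains the maximum, $\hat\sigma=\sqrt{\mathbb V(\hat P_z,V)}\ge6B\sqrt{\iota_z/n_z}$. The derivative in $V(s')$ along that branch is then

$$\hat P_z(s')\Big(1+3\sqrt{\iota_z/n_z}\ \frac{V(s')-\hat P_zV}{\hat\sigma}\Big)\ge0.$$

Thus $\mathcal T^\epsilon$ is monotone. Its iterates from the constant $B$ decrease on a finite grid, so they change at most $2\sum_zn_z$ times. By induction, their limit dominates every $Q$ with $Q\le\mathcal T^\epsilon Q$. It is therefore the greatest fixed point. Parts (a) and (b) follow from the fixed-point equation.

For (c), let $\mathcal T_q$ agree with $\mathcal T^\epsilon$, except that it outputs the constant $q$ at $z$. Its greatest fixed point $Q_q$ does not depend on the batch of $z$. Take $q=Q^\epsilon(z)$, which is one of $2n_z+1$ grid points. Then $Q^\epsilon$ is a fixed point of $\mathcal T_q$, so $Q^\epsilon\le Q_q$. Monotonicity gives $(\mathcal T^\epsilon Q_q)(z)\ge q$, and therefore $Q_q\le\mathcal T^\epsilon Q_q$. Hence $Q_q\le Q^\epsilon$, and the two are equal. ∎

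The next lemma applies at any scale $H$, not only at the scale of the run.

**Lemma 6.** *Fix a sign $\epsilon$ and $H\ge\max\{1,\max_s\epsilon V^\star(s)\}$. With probability at least $1-\delta$, the following holds at all times and for all value vectors $F$ with $\|F\|_\infty\le H$. Suppose that whenever $F(s)<\epsilon V^\star(s)$, the pair $z=(s,\pi^\star(s))$ has a nonempty active batch and*

$$F(s)\ge\epsilon r(z)+\hat P_zF+b_z(F,H).\tag{2}$$

*Then $F\ge\epsilon V^\star$.*

*Proof.* Let $W=\max\{\epsilon V^\star,-H\}$, a fixed vector with $\|W\|_\infty\le H$. By (I), Lemma 10(c) and a union bound, with probability $1-\delta$ every nonempty batch satisfies

$$P_zW\le\hat P_zW+\sqrt{2\mathbb V(\hat P_z,W)\iota_z/n_z}+6H\iota_z/n_z.\tag{3}$$

Suppose that $\theta=\max_s(W(s)-F(s))$ is positive. Let $s$ attain the maximum, and let $z=(s,\pi^\star(s))$. Since $W(s)>F(s)\ge-H$, we have $W(s)=\epsilon V^\star(s)$. So (2) holds at $s$, and the Bellman equation of $\pi^\star$ gives $W(s)\le\epsilon r(z)+P_zW$.

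The function $U=F+\theta-W$ takes values in $[0,4H]$ on $\mathcal S\cup\{g\}$. Therefore

$$\sqrt{\mathbb V(\hat P_z,W)}\le\sqrt{\mathbb V(\hat P_z,F)}+\sqrt{4H\hat P_zU}.$$

Insert this in (3) and use $\sqrt{8H(\hat P_zU)\iota_z/n_z}\le\hat P_zU+2H\iota_z/n_z$. This gives

$$P_zW\le\hat P_zF+\theta+\sqrt{2\mathbb V(\hat P_z,F)\iota_z/n_z}+8H\iota_z/n_z<\hat P_zF+\theta+b_z(F,H),$$

because $\sqrt2/3+8/18<1$. With (2) we obtain $W(s)<F(s)+\theta$, a contradiction. Hence $F\ge W\ge\epsilon V^\star$. ∎

**Lemma 7.** *With probability at least $1-3\delta$, the following hold at all times.*

*(a) If $B\ge B_+$, then $V^+\ge V^\star$.*

*(b) If $B\ge2B_\star$, then the alarm is off.*

*(c) If $B<B_+$, the alarm is off, and $\max_\epsilon V^\epsilon(s_{\rm init})\le B/\zeta$, then $V^\star(s_{\rm init})\le7B_+/\zeta$.*

*Proof.* If $B\ge\max_s\epsilon V^\star(s)$, then Lemma 5(a) verifies the hypothesis of Lemma 6 for $F=V^\epsilon$ and $H=B$. So $V^\epsilon\ge\epsilon V^\star$. This proves (a). If $B\ge2B_\star$, it gives $V^\pm\ge-B_\star\ge-B/2$, which proves (b).

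For (c), set

$$\kappa=1+2B_+/B,\qquad H=(1+2\kappa)B=3B+4B_+,\qquad F=(1+\kappa)V^++\kappa V^-.$$

Then $\|F\|_\infty\le H$. Since the alarm is off, $V^\pm\ge-B/2$. If $V^+(s)=B$ or $V^-(s)=B$, it follows that

$$F(s)\ge\kappa B-(1+\kappa)B/2=B_+\ge V^\star(s).$$

At any other state, Lemma 5(a) applies to both signs. Adding the two inequalities with weights $1+\kappa$ and $\kappa$ gives, for $z=(s,\pi^\star(s))$,

$$F(s)\ge r(z)+\hat P_zF+(1+\kappa)b_z(V^+,B)+\kappa b_z(V^-,B)\ge r(z)+\hat P_zF+b_z(F,H).$$

The last step holds because $b_z$ is positively homogeneous and subadditive in the pair $(V,H)$. Lemma 6 with sign $+$ now gives $V^\star(s_{\rm init})\le F(s_{\rm init})\le H/\zeta\le7B_+/\zeta$. ∎

### A.2 Bounding the estimation error

Let $\beta$ be a batch of $z$ with size $n\ge1$ and empirical distribution $\hat P$. For $\|V\|_\infty\le B$, let $\chi(\beta,V)$ be the smallest $x\ge0$ such that

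$$(\hat P-P_z)V\le\sqrt{\frac{2\mathbb V(P_z,V)x}{n}}+\frac{2Bx}{n}\quad\text{and}\quad\mathbb V(\hat P,V)\le2\mathbb V(P_z,V)+\frac{4B^2x}{n}.\tag{4}$$

For an empty batch, set $\chi=0$. For a fixed $V$, property (I) and Lemma 10(a,b) give, conditionally on the uniforms,

$$\Pr[\chi(\beta,V)>x]\le2e^{-x},\qquad\text{and hence}\qquad\mathbb E\,e^{\chi(\beta,V)/2}\le3.\tag{5}$$

Let $V_t^\pm$ be the value vectors at the start of step $t$. Let $\beta_t$ be the batch of $z_t$ active at that moment, with parameters $n_t$ and $\iota_t$. Define

$$\chi_t=\max_\epsilon\chi(\beta_t,V_t^\epsilon),\qquad u_t=\frac{\chi_t+\iota_t}{n_t},$$

with $u_t=1$ if $n_t=0$. Let $\xi_t$ be the indicator of a refresh at step $t$, and $p_t=\mathbb E_t\xi_t$.

**Lemma 8.** *With probability at least $1-O(\delta)$, for all $T\ge1$,*

$$\sum_{t\le T}\xi_t=O(SAL_T)\qquad\text{and}\qquad\sum_{t\le T}u_t=O(SAL_T^2).$$

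*Proof.* **Step 1: the number of refreshes.** We have $n_{z,1}=1$. Given $n_{z,j}$, the size $n_{z,j+1}$ is geometric with parameter $p=1/(16n_{z,j})$. Each of its values has probability at most $p$, so

$$\mathbb E\big[n_{z,j+1}^{-1/2}\mid n_{z,j}\big]\le p\sum_{i\le1/p}i^{-1/2}\le2\sqrt p=\tfrac12n_{z,j}^{-1/2}.$$

Thus $\sum_z\sum_{j\ge1}(4/3)^{j-1}n_{z,j}^{-1/2}$ has mean at most $3SA$. With probability $1-\delta$, it is at most $3SA/\delta$. A batch activated by step $T$ has size at most $T$, so on this event its index is $O(L_T)$. This proves the first claim.

**Step 2: errors at refresh times.** Fix a word $w=(w_1,\dots,w_m)$ of state-action pairs. Let *configuration $i$* assign to each pair $z$ its batch with index $|\{l<i:w_l=z\}|$. Let $V^{\pm,(i)}$ be the value vectors computed from this configuration. Let $\beta^{(i)}$ be the batch it assigns to $w_i$, with size $n^{(i)}$. These objects are defined whether or not the run follows $w$. Set

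$$Z_i^w=\frac{\exp\big(\frac12\max_\epsilon\chi(\beta^{(i)},V^{\epsilon,(i)})\big)}{18\max\{n^{(i)},1\}}.$$

Let $\mathcal G_i$ be generated by all uniforms and all batches other than $\beta^{(1)},\dots,\beta^{(i)}$. Every batch of configuration $i$ other than $\beta^{(i)}$ is $\mathcal G_i$-measurable.

If $n^{(i)}\ge1$, Lemma 5(c) places both $V^{\pm,(i)}$ in a $\mathcal G_i$-measurable set of at most $6n^{(i)}$ vectors. By (I), the batch $\beta^{(i)}$ is still i.i.d. given $\mathcal G_i$. Summing (5) over that set gives $\mathbb E[Z_i^w\mid\mathcal G_i]\le1$. This bound is trivial if $n^{(i)}=0$.

Later configurations contain none of $\beta^{(1)},\dots,\beta^{(i)}$, so $Z_{i+1}^w,\dots,Z_m^w$ are $\mathcal G_i$-measurable. Conditioning on $\mathcal G_1,\mathcal G_2,\dots$ in turn gives $\mathbb E\prod_iZ_i^w\le1$.

The weights $(2SA)^{-|w|}$ sum to one over nonempty words. By Markov's inequality and a union bound, with probability $1-\delta$,

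$$\prod_iZ_i^w\le(2SA)^{|w|}/\delta\qquad\text{for all }w.$$

Take $w$ to be the sequence of pairs actually refreshed up to step $T$. Configuration $i$ is then the one in use just before the $i$-th refresh, and $n^{(i)}\le T$. Taking logarithms and using Step 1,

$$\sum_{t\le T}\xi_t\chi_t\le2|w|\ln(36SAT)+2\ln(1/\delta)=O(SAL_T^2).\tag{6}$$

**Step 3: a crude bound at all times.** Fix $T$. For $t\le T$, every coordinate of $V_t^\pm$ has the form $Bi/n$ with integers $|i|\le n\le T$. There are at most $(3T^2)^S$ such vectors, and $SAT$ batches with index in $\{1,\dots,T\}$. By (5) and a union bound, $\max_{t\le T}\chi_t=O(SL_T)$ with probability $1-\delta/T^2$.

Let $y_t=u_t/p_t$. This equals $16(\chi_t+\iota_t)$, or $1$ if $n_t=0$. Since $\iota_t=O(L_T)$, on the same event $y_t\le Y_T$ for all $t\le T$, where $Y_T=O(SL_T)$ is deterministic.

**Step 4: from refresh times to all times.** The variable $x_t=\min\{1,y_t/Y_T\}$ is determined before $\xi_t$ is drawn, so $\mathbb E_te^{-\xi_tx_t}\le e^{-p_tx_t/2}$. Markov's inequality gives, with probability $1-\delta/T^2$,

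$$\sum_{t\le T}p_tx_t\le2\sum_{t\le T}\xi_tx_t+2\ln(T^2/\delta).$$

Multiply by $Y_T$ and use Step 3, Step 1 and (6):

$$\sum_{t\le T}u_t\le2\sum_{t\le T}\xi_ty_t+2Y_T\ln(T^2/\delta)=O(SAL_T^2).$$

A union bound over $T$ completes the proof. ∎

### A.3 Comparing estimated values with returns

Let $\epsilon_k$ be the sign of episode $k$, and let $v_k$ be the value of $V^{\epsilon_k}(s_{\rm init})$ at its start.

**Lemma 9.** *There is a universal constant $C_0$ with the following property. Fix $h\ge\max\{B,B_\star\}$. With probability at least $1-O(\delta)$, for every $N\ge1$ such that the alarm is off after $N$ episodes,*

$$\sum_{k\le N}(v_k-\epsilon_k\mu_k)\le\frac{10NR^2}{h}+C_0hSAL_T^2,$$

*where $T$ is the number of steps in these episodes.*

*Proof.* **Bellman error.** For a step $t$ in an episode with sign $\epsilon$, write $V_t=V_t^\epsilon$, $\sigma_t^2=\mathbb V(P_{z_t},V_t)$ and

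$$d_t=V_t(s_t)-\epsilon r(z_t)-P_{z_t}V_t.$$

While the alarm is off, the greedy action has value $V_t(s_t)>-B$. For $n_t\ge1$, Lemma 5(b) and (4) give

$$d_t\le\sqrt{\frac{2\sigma_t^2\chi_t}{n_t}}+\frac{2B\chi_t}{n_t}+3\sqrt{\Big(2\sigma_t^2+\frac{4B^2\chi_t}{n_t}\Big)\frac{\iota_t}{n_t}}+\frac{19B\iota_t}{n_t}\le6\sigma_t\sqrt{u_t}+22Bu_t.\tag{7}$$

The final bound also holds for $n_t=0$, since $d_t\le3B$.

**Potential.** Let $\rho_t$ be the reward collected in the current episode before step $t$. Call $t$ *live* if $|\rho_{t'}|\le2h$ for all steps $t'\le t$ of this episode. This is known before step $t$, and the first step of every episode is live. For live $t$, define

$$X_t=\epsilon\rho_t+V_t(s_t),\qquad X_t'=\epsilon(\rho_t+r(z_t))+V_t(s_t').$$

Both lie in $[-4h,4h]$. Given the past, $X_t'$ has mean $X_t-d_t$ and variance $\sigma_t^2$.

Let $\phi(x)=x+x^2/(16h)$. On $[-4h,4h]$, this function is increasing and $\frac32$-Lipschitz, and $|\phi(x)|\le\frac54|x|\le5h$. Also,

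$$\mathbb E_t\phi(X_t')=\phi(X_t-d_t)+\frac{\sigma_t^2}{16h}.$$

Use (7), $B\le h$ and $9\sigma_t\sqrt{u_t}\le\sigma_t^2/(32h)+648hu_t$. While the alarm is off, we get

$$\phi(X_t)\le\mathbb E_t\phi(X_t')-\frac{\sigma_t^2}{32h}+681hu_t.\tag{8}$$

On live steps, the martingale differences $\mathbb E_t\phi(X_t')-\phi(X_t')$ are bounded by $10h$ and have variance at most $\frac94\sigma_t^2$. Apply Lemma 10(d) with $\eta=1/(72h)$. The resulting variance term is cancelled by the negative term in (8), so

$$\sum_{t\le T\text{ live}}\big(\phi(X_t)-\phi(X_t')\big)\le681h\sum_{t\le T}u_t+72h\ln(1/\delta).$$

For consecutive live steps of one episode, $X_{t+1}=X_t'$ unless there is a refresh. A refresh changes $\phi$ by at most $3h$. Let $\Xi_k$ be $\phi(X_t')$ at the last live step of episode $k$. Telescoping, together with $v_k\le\phi(v_k)$ and Lemma 8, gives

$$\sum_{k\le N}(v_k-\Xi_k)\le O(hSAL_T^2).\tag{9}$$

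**Terminal values.** Condition on the history before episode $k$, and let $E$ be the event that some step of this episode is not live. Since $h\ge B_\star$, Lemma 11 gives $\Pr[E]\le R^2/h^2$. Outside $E$ we have $\Xi_k=\phi(\epsilon_kG_k)$, and $|\Xi_k|\le5h$ always. By Cauchy–Schwarz, $\mathbb E[|G_k|\mathbb I_E]\le R^2/h$. Therefore

$$\mathbb E\,\Xi_k\le\epsilon_k\mu_k+\frac{R^2}{h}+\frac{R^2}{16h}+\frac{5R^2}{h}\le\epsilon_k\mu_k+\frac{7R^2}{h},\qquad\mathbb E\,\Xi_k^2\le\frac{25}{16}R^2+25R^2\le27R^2.$$

Lemma 10(d), applied across episodes with $\eta=1/(10h)$, now gives for all $N$

$$\sum_{k\le N}(\Xi_k-\epsilon_k\mu_k)\le\frac{10NR^2}{h}+10h\ln(1/\delta).$$

Adding (9) proves the lemma. ∎

### A.4 Bounding the regret

*Proof of Theorem 1.* By Lemma 12, it suffices to bound $\overline{\mathrm{Reg}}_K$. Each episode contributes at most $2R$. For $K<SA$, this already gives $2R\sqrt{SAK}$.

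Assume $K\ge SA$, and let $\zeta_K$ be the epoch containing episode $K$. Either $\zeta_K=2$, or the previous main stage of $(\zeta_K/2)^2SA$ episodes is complete. In both cases,

$$\zeta_K\le2\sqrt{K/(SA)}.\tag{10}$$

Take $c\ge2C_0$. Apply Lemmas 7 and 9 to each run, conditionally on the history before it, with $h=\max\{B,B_\star,\zeta R\}$. Since $\sum_m\delta_m\le\delta$, all their conclusions hold with probability $1-O(\delta)$.

A new run has $V^\pm(s_{\rm init})=B>B/\zeta$, so it plays at least one episode. The runs that play the first $K$ episodes thus have index $m\le K\le T$. Their logarithmic factors are therefore $O(\Lambda)$.

**The scale stays small.** Let $\bar B_\zeta=\max\{2B_\star,10\zeta R\}$. We claim that in epoch $\zeta$, a run with $B\ge\bar B_\zeta$ is never restarted.

Its alarm stays off by Lemma 7(b). In the main stage, Lemma 7(a) gives $V^+(s_{\rm init})\ge-R\ge-B/\zeta$. In the test stage, every episode has $v_k>B/\zeta$, and $h=B$. After $N$ episodes and $M$ steps, Lemma 9 gives

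$$\frac{NB}{\zeta}\le NR+\frac{10NR^2}{B}+C_0BSAL_M^2\le\frac{NB}{5\zeta}+C_0BSAL_M^2,$$

where $L_M$ uses $\delta_m$. Hence $N\le\frac54C_0\zeta SAL_M^2$, which is within the episode budget. This proves the claim.

The scale never decreases. So during the first $K$ episodes there are at most $\log_2(2\bar B_{\zeta_K})$ restarts, and $O(\Lambda)$ runs in total. Each of these runs has

$$B\le h=O(B_0+B_\star+\zeta_KR).\tag{11}$$

**Test stages.** Each test run plays $O(\zeta_KSA\Lambda^2)$ of the first $K$ episodes. By (10), the test stages contribute $O(R\sqrt{SAK}\,\Lambda^3)$ in total.

**Main stages.** Split the pseudo-regret of an episode as

$$V^\star(s_{\rm init})-\mu_k=(v_k-\mu_k)+\big(V^\star(s_{\rm init})-v_k\big).$$

For the first part, consider a run that plays $N\le\zeta^2SA$ of the first $K$ episodes. Its alarm is off after $N-1$ of them, and the last one has $v_k-\mu_k\le2h$. Since $h\ge\zeta R$, we have $NR^2/h\le hSA$. By Lemma 9, the run contributes $O(hSA\Lambda^2)$. Summing over runs with (10) and (11) gives

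$$O\Big(\big(R\sqrt{SAK}+(B_0+B_\star)SA\big)\Lambda^3\Big).$$

Now suppose that the second part is positive in some episode of epoch $\zeta$. By Lemma 7(a), the current scale satisfies $\max\{B_0,\zeta\}\le B<B_+$. The test stage of this epoch ended at a scale no larger than $B$, so Lemma 7(c) applies to it. Together with the restart rule of the main stage, this gives

$$-B_+/\zeta\le v_k<V^\star(s_{\rm init})\le7B_+/\zeta.$$

The second part is therefore at most $8B_+/\zeta$. Since also $1\le B_+/\zeta$, we have $V_\star\le7B_+/\zeta$. So such episodes occur only if $B_0<B_+$, and only in epochs with $\zeta\le7B_+/V_\star$. Summing over powers of two, their total contribution is at most

$$\sum_{\zeta\le\min\{\zeta_K,\,7B_+/V_\star\}}\zeta^2SA\cdot\frac{8B_+}{\zeta}\le16B_+SA\min\Big\{\zeta_K,\frac{7B_+}{V_\star}\Big\}=O(\Pi_K).$$

Adding the three contributions proves the theorem. ∎

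## Appendix B. Lower Bound for General Stochastic Path

The construction follows the SLP lower bound of DWZ, which hides a valuable state behind a rare transition. We add an initial toll, which decouples $V_\star$ from the amount at stake.

*Proof of Theorem 3.* Let $p=\sqrt{SA/K}/(80\gamma)$ and $d=pb/2$. The upper limit on $K$ gives $d\ge v\ge1$. Define an instance $M_0$ as follows.

- At $s_{\rm init}$, every action has reward $-1$. It leads to $x$ with probability $1/(2d-v)$ and otherwise stays.
- At $x$, rewards are $0$. Action 1 leads to $y_1$ with probability $p$ and otherwise to $g$. All other actions lead to $x_{\rm safe}$.
- At $x_{\rm safe}$, every action has reward $1$. It leads to $g$ with probability $1/d$ and otherwise stays.
- At $y_1,\dots,y_{S-4}$, rewards are $0$. Action 1 leads to the next state of this chain, or to $g$ from the last one. The other pairs are *doors*, and lead to $g$.
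- At $x_{\rm win}$, which is unreachable, every action has reward $1$ and leads to $g$.

There are $(S-4)(A-1)\ge SA/4$ doors. A geometric variable with mean $\lambda$ has second moment at most $2\lambda^2$. Hence $M_0$ has $R_{\max}\le5d$. It also has $T_{\max}\le S+3d\le S+b$.

Let $N$ count the episodes in which action 1 is played at $x$. In $M_0$, the expected regret is $d\,\mathbb E_0N$, so the hypothesis gives $\mathbb E_0N\le5\gamma\sqrt{SAK}$. By Markov's inequality and the lower limit on $K$, $\Pr_0[N>K/2]\le1/4$.

The expected number of door uses is at most $p\,\mathbb E_0N\le SA/16$. So some door $z^\circ$ is ever used with probability at most $1/4$. Let $E$ be the event that $N\le K/2$ and $z^\circ$ is never used. Then $\Pr_0[E]\ge1/2$.

Obtain $M_1$ from $M_0$ by two changes. The door $z^\circ$ leads to $x_{\rm win}$, and $x_{\rm win}$ leads to $g$ with probability $1/b$ and otherwise stays. In $M_1$,

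$$V^\star(x_{\rm win})=V^\star(y_1)=b,\qquad V^\star(x)=pb=2d,\qquad V^\star(s_{\rm init})=v.$$

Thus $B_+=B_\star=b$ and $R_{\max}=O(b)$. Minkowski's inequality gives

$$R\le5d+\sqrt{2p}\,b\le4\sqrt p\,b\le b(SA/K)^{1/4}.$$

The two instances have the same rewards and behave identically until $z^\circ$ is used. So $\Pr_1[E]=\Pr_0[E]\ge1/2$, and

$$\mathbb E_1[\mathrm{Reg}_K]=d\,\mathbb E_1[K-N]\ge\frac{dK}{4}=\frac{b\sqrt{SAK}}{640\gamma}.\qquad∎$$

## Appendix C. Auxiliary Lemmas

**Lemma 10.** *Let $X_1,\dots,X_n$ be i.i.d. in an interval of length $D$, with mean $\mu$ and variance $\sigma^2$. Let $\hat\mu$ be their average, $\hat\sigma^2=\frac1n\sum_i(X_i-\hat\mu)^2$, and $x>0$.*

*(a) With probability at least $1-e^{-x}$, $\hat\mu-\mu\le\sqrt{2\sigma^2x/n}+Dx/n$.*

*(b) With probability at least $1-e^{-x}$, $\hat\sigma^2\le2\sigma^2+D^2x/n$.*

*(c) With probability at least $1-3e^{-x}$, $|\hat\mu-\mu|\le\sqrt{2\hat\sigma^2x/n}+3Dx/n$.*

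*(d) Let $\eta>0$, and let $(D_t)$ be martingale differences with $D_t\le1/\eta$. With probability at least $1-\delta$, for all $T$,*

$$\sum_{t\le T}D_t\le\eta\sum_{t\le T}\mathbb E_tD_t^2+\frac{\ln(1/\delta)}{\eta}.$$

*Proof.* Part (a) is Bernstein's inequality, and (c) is Theorem 1 of Audibert et al. (2009). For (b), the variables $Y_i=(X_i-\mu)^2/D^2$ lie in $[0,1]$, so $\mathbb Ee^{Y_i}\le e^{2\mathbb EY_i}$. Apply Markov's inequality and $\hat\sigma^2\le\frac{D^2}{n}\sum_iY_i$. Part (d) is a form of Freedman's inequality. It follows from $e^y\le1+y+y^2$ for $y\le1$ and Ville's inequality. ∎

**Lemma 11.** *Let $x>0$. Under any policy started at $s_{\rm init}$, the probability that some partial sum of rewards exceeds $x+B_\star$ in absolute value is at most $R^2/x^2$. From an arbitrary state, the same holds with $R_{\max}$ in place of $R$.*

*Proof.* Switch to $\pi^\star$ at the first such time. At the switch, the conditional mean of the return is the partial sum plus the optimal value of the current state. This exceeds $x$ in absolute value. By Jensen's inequality, the return of the modified policy has second moment at least $x^2$ times the probability of a switch. ∎

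**Lemma 12.** *For any learner, with probability at least $1-O(\delta)$, for all $K$,*

$$\mathrm{Reg}_K\le\overline{\mathrm{Reg}}_K+O\big(R\sqrt K\ln(eK/\delta)+R_{\max}\ln^2(eK/\delta)\big).$$

*Proof.* Cut an episode each time the reward since the previous cut exceeds $3R_{\max}$ in absolute value. By Lemma 11 with $x=2R_{\max}$, each further cut has conditional probability at most $1/4$. A completed piece has reward at most $4R_{\max}$ in absolute value, and the final piece at most $3R_{\max}$. Hence $|G_k|\ge4jR_{\max}$ requires $j$ cuts, and has conditional probability at most $4^{-j}$.

Fix $K$, and set $M=4R_{\max}\lceil\log_4(K^3/\delta)\rceil$ and $\tilde G_k=G_k\mathbb I\{|G_k|<M\}$. With probability $1-\delta/K^2$, we have $\tilde G_k=G_k$ for all $k\le K$. By Cauchy–Schwarz, the conditional mean $\tilde\mu_k$ of $\tilde G_k$ is within $R/K$ of $\mu_k$.

The differences $\tilde\mu_k-\tilde G_k$ are bounded by $2M$ and have conditional variance at most $R^2$. Apply Lemma 10(d) with $\eta=1/(2M+R\sqrt K)$ and confidence $\delta/K^2$, and take a union bound over $K$. ∎
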